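# Multi-period Mean–CVaR Optimization with Two Assets: PSPACE-Completeness for a Fixed Horizon and Undecidability for a Geometric Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multi-period portfolio problem with the two criteria expected terminal wealth and Conditional Value at Risk. There are two assets, short sales are excluded, and the returns are independent over time with finitely many rational values. We determine the complexity of the basic question of set-valued duality: to decide exactly whether a given hyperplane lies below the efficient frontier. For a fixed horizon the question is PSPACE-complete, already in the binomial model with a bond, a stock and time-dependent parameters. Hence multi-stage stochastic linear programming is PSPACE-hard even when the decisions do not influence the probabilities. For identically distributed returns and an independent geometric horizon the question is undecidable, and so is the question whether holding the first asset is efficient. In this second result both assets are risky, the risk level is part of the input, and the number of scenarios is bounded by an absolute constant.

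## 1 Introduction

Heyde, Löhne and Tammer [8] gave a duality theory for multiple objective linear programs in which the values of the dual objective are hyperplanes and the supremum is attained in finitely many vertices. Their example is the one-period portfolio problem with the criteria expected return and Conditional Value at Risk (CVaR). There, a dual solution is a worst-case probability on the scenarios, and it serves as a short certificate of weak efficiency.

An investor who may rebalance faces the multi-period version of this problem, in a market model that goes back to Samuelson [14]. Kováčová and Rudloff [9] compute mean–risk frontiers for recursive risk measures by a backward recursion of vector optimization problems. For the CVaR of terminal wealth, Li and Xu [10] treat complete markets, and Dang and Zhou [3] give a numerical scheme. With two assets and independent returns the problem looks harmless. It is convex, the only state variable is wealth, there is one decision per period, and the investor cannot influence the market. One may therefore hope that exact algorithms and short dual certificates survive.

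We show that they do not. For a fixed horizon, it is PSPACE-complete to decide whether a hyperplane lies below the efficient frontier (Theorem 6). This holds in the binomial model [2] with time-dependent parameters and without short sales or borrowing, for every fixed rational risk level $\beta\in[2/3,1)$. If one market with two risky assets is repeated until an independent geometric time, and $\beta$ is part of the input, the same question is undecidable (Theorem 12). Both results concern exact decisions. They do not exclude good approximations.

The closest earlier lower bounds known to us are of two kinds. Problems with exogenous probabilities were shown to be #P-hard, see Dyer and Stougie [4], Hanasusanto, Kuhn and Wiesemann [7] and, for a convex problem with one state variable, Halman et al. [6]. Stronger bounds were obtained when the decisions select the probabilities. Dyer and Stougie [4] proved PSPACE-hardness for such multi-stage programs and left the standard case open. Theorem 6 settles that case. Piribauer and Baier [12] reduced the Positivity problem for linear recurrences to CVaR optimization in Markov decision processes; see also Mannor and Tsitsiklis [11] for the variance. Such constructions let the controller choose between lotteries. They do not apply to divisible assets, because a portfolio of two lotteries is not a random choice between them.

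Our proofs recover this choice through duality. If terminal wealth has an atom at its quantile, the worst-case probability is not determined on the atom, and the dual variables range over intervals. The end points of these intervals satisfy the Bellman equation of a problem with controlled probabilities. On the primal side, the investor sets up a small side fund that may be lost completely but never becomes negative. This fund acts as a density process.

Section 2 states the problem and the two estimates behind this idea. Section 3 treats the fixed horizon and Section 4 the geometric horizon. In Section 5 the results are expressed in the complete lattice used in [8].

## 2 The problem and two duality estimates

We write $x^+=\max\{x,0\}$, componentwise for vectors. By $\mathbf 1$ we denote a vector of ones, and by $1_A$ an indicator. For an integrable random variable $Y$ and $\beta\in(0,1)$ we have [13]

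$$\operatorname{CVaR}_\beta(Y)=\min_{a\in\mathbb R}\Big\{-a+\frac{\mathbb E(a-Y)^+}{1-\beta}\Big\}.\tag{1}$$

The minimum is attained at every $a$ with $\mathbb P(Y<a)\le1-\beta\le\mathbb P(Y\le a)$. The functional is decreasing and positively homogeneous, and $\operatorname{CVaR}_\beta(Y+a)=\operatorname{CVaR}_\beta(Y)-a$.

In each period $t=1,2,\dots$ one of finitely many scenarios is drawn, with rational probabilities and independently of the other periods. The scenario determines positive rational gross returns $R^1_t,R^2_t$ of two assets. A *strategy* is a sequence $\pi=(\pi_t)$, where $\pi_t\in[0,1]$ is a function of the scenarios before period $t$. The set of strategies is denoted by $\Pi$. Wealth evolves by

$$X_0=1,\qquad X_t=X_{t-1}\big((1-\pi_t)R^1_t+\pi_tR^2_t\big).$$

We consider two kinds of horizon $T$.

- *Fixed horizon.* The input lists the distributions of the $T$ periods.
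- *Geometric horizon.* All periods have the same distribution. The horizon is independent of the scenarios, and $\mathbb P(T=t)=(1-\lambda)\lambda^t$ for $t\ge0$, with rational $\lambda\in(0,1)$. We require $\lambda\,\mathbb E\max\{R^1_1,R^2_1\}<1$. Then one integrable random variable dominates $X_T$ for all strategies.

The vector optimization problem is

$$\text{(P)}\qquad\operatorname{Min}\mathcal M,\qquad\mathcal M:=\operatorname{cl}\big(f[\Pi]+\mathbb R^2_+\big),\qquad f(\pi):=\big(-\mathbb EX_T,\ \operatorname{CVaR}_\beta(X_T)\big),$$

where $\operatorname{Min}$ denotes the set of weakly minimal points. For $T=1$ this is the problem of [8, Section 4] with two assets. The dual problem there searches among hyperplanes $\mathcal H(v,c)=\{y\mid c^Ty=v\}$ that lie below $\mathcal M$. This leads to the following decision problem.

**(LB)** Given a market, a horizon and rational $\beta\in(0,1)$, $v$ and $c\ge0$ with $c_1+c_2=1$, is $c^Tf(\pi)\ge v$ for all $\pi\in\Pi$?

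Numbers are encoded in binary. In the next two lemmas, $Y^0$ is an integrable random variable, $a\in\mathbb R$, and

$$v_0:=-a+\frac{\mathbb E(a-Y^0)^+}{1-\beta}.$$

The first lemma is weak duality. The variable $Z/(1-\beta)$ is the density of the worst-case probability.

**Lemma 1.** *Let $1_{\{Y^0<a\}}\le Z\le1_{\{Y^0\le a\}}$ and $\mathbb EZ=1-\beta$. Then $\operatorname{CVaR}_\beta(Y)\ge v_0$ for every integrable $Y$ with $\mathbb E[ZY]\le\mathbb E[ZY^0]$.*

*Proof.* For all $a'$ we have $(a'-Y)^+\ge Z(a'-Y)$. Hence (1) gives $\operatorname{CVaR}_\beta(Y)\ge-\mathbb E[ZY^0]/(1-\beta)$. This number equals $v_0$, because $(a-Y^0)^+=Z(a-Y^0)$. □

The second lemma measures the effect of a side fund.

**Lemma 2.** *Let $F\ge0$ be integrable, with $Y^0+F\le a$ on $\{Y^0<a\}$. Then*
$$\operatorname{CVaR}_\beta(Y^0+F)\le v_0-\frac{\mathbb E[F;\,Y^0<a]}{1-\beta}.$$

*Proof.* We have $(a-Y^0-F)^+=(a-Y^0)^+-F1_{\{Y^0<a\}}$. Now use (1). □

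## 3 Fixed horizon

With the amounts invested as variables, (P) is a multiple objective linear program on the scenario tree. This program has exponential size. We first show that its solutions need only polynomially many digits.

**Lemma 3.** *For a fixed horizon,* (LB) *belongs to PSPACE.*

*Proof.* For $w\ge0$ let

$$V_T(w)=-c_1w+\frac{c_2(1-w)^+}{1-\beta},\qquad V_{t-1}(w)=\min\big\{\mathbb EV_t(R^1_t\theta_1+R^2_t\theta_2)\mid\theta\ge0,\ \theta_1+\theta_2=w\big\}.$$

These functions are convex and polyhedral. Let $a_-$ and $a_+$ be the products of the smallest and of the largest returns of the periods. In (1) we may restrict $a$ to $[a_-,a_+]$. Substituting $a=1/w$ gives

$$\min_\pi c^Tf(\pi)=\min\big\{(V_0(w)-c_2)/w\mid1/a_+\le w\le1/a_-\big\}.\tag{2}$$

Consider the invertible $2\times2$ matrices whose rows are taken from $(1,0)$, $(0,1)$, $(1,1)$ and the return vectors. There are polynomially many. So we can compute a positive integer $\Gamma$ of polynomial length such that all returns and all entries of the inverses lie in $\Gamma^{-1}\mathbb Z$.

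We claim that the kinks of $V_t$ lie in $\Gamma^{t-T}\mathbb Z$. This is true for $t=T$. Suppose it holds for $t$. The function of $\theta$ minimized above is affine on the cells of a line arrangement. The lines are the axes and the lines on which, in some scenario, $R^1_t\theta_1+R^2_t\theta_2$ is a kink of $V_t$. The vertices of the arrangement lie in $\Gamma^{t-1-T}\mathbb Z^2$. The epigraph of $V_{t-1}$ is a linear image of the epigraph of this function, so each of its vertices is the image of a vertex. The claim follows.

The quotient in (2) is monotone between kinks, and $1/a_\pm\in\Gamma^{-T}\mathbb Z$. Thus the minimum is attained in $\Gamma^{-T}\mathbb Z$. Now let the current wealth lie in $\Gamma^{-j}\mathbb Z$ with $j\ge T$. An optimal $\theta$ can be chosen where the budget line crosses a line of the arrangement. It lies in $\Gamma^{-j-1}\mathbb Z^2$, and the next wealth lies in $\Gamma^{-j-2}\mathbb Z$.

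Hence (2) can be evaluated by a depth-first search of depth $T$ over these grids. All amounts are multiples of $\Gamma^{-3T}$ and are at most exponentially large. The values of the $V_t$ that occur have a common denominator of polynomial length. So the search uses polynomial space. □

### 3.1 An almost uniform distribution

The lower bound uses a sum of two-point variables whose distribution is flat around the origin, except for a defect at three points.

**Lemma 4.** *Let $M\ge8$ be a power of two. For each entry $e$ of the list*
$$1,\ 2,\ 4,\ \dots,\ M/2,\quad M-1,\ M-1,\ M+1,\ 2M\tag{3}$$
*take an independent variable that equals $0$ or $e$ with probability $1/2$. Let $\xi$ be their sum minus $3M$. Then, for $x\in4\mathbb Z$ with $|x|\le M/4$,*
$$\mathbb P(x+\xi<0)=\frac12+\frac{2-4x+1_{\{x=0\}}}{16M},\qquad\mathbb P(x+\xi\le0)=\frac12+\frac{6-4x}{16M},$$
$$\mathbb E(-x-\xi)^+=\mathbb E(-\xi)^+-\frac x2+\frac{x^2-2x}{8M}.$$
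*The number $\mathbb E(-\xi)^+$ is computable in time polynomial in $\log M$.*

*Proof.* The entries $1,\dots,M/2$ produce the uniform distribution on $\{0,\dots,M-1\}$. The sum of the last four variables, minus $3M$, takes the values

$$-3M,\ \ -2M-1,\ \ -2M+1,\ \ -M-2,\ \ -M,\ \ -1,\ \ 1,\ \ M-2,\ \ M,\ \ 2M-1$$

with multiplicities $1,2,1,1,3,3,1,1,2,1$ out of $16$. For $|j|\le M/2$ it follows that $16M\,\mathbb P(\xi=j)=4$, except for the values $3,6,3$ at $j=-2,-1,0$. Moreover, $\xi$ is symmetric about $-1$. Thus, for integers $|x|<M/2$,

$$\mathbb P(x+\xi<0)=\frac12+\frac{2-4x+1_{\{x=0\}}-1_{\{x=1\}}}{16M}.$$

This yields the first two formulas. The third follows by summing $\mathbb E(-x-\xi)^+-\mathbb E(-x-1-\xi)^+=\mathbb P(x+\xi<0)$, since the two indicators cancel between multiples of $4$. Finally, $\mathbb E(-\xi)^+$ is a weighted sum of at most ten arithmetic series. □

### 3.2 Subset-sum games

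In a *subset-sum game*, each round $t=1,\dots,n$ belongs to one of two players $\exists$ and $\forall$. The owner picks one of two given nonnegative integers $a_t,b_t$. Player $\exists$ wins if the picked numbers add up to a given target $\tau$. Deciding the winner is PSPACE-complete, see Fearnley and Jurdziński [5].

Put $\alpha_t=4|a_t-b_t|$ and $x_0=4\sum_t(a_t+b_t)-8\tau$. Equivalently, the owner of round $t$ picks a sign $\varepsilon_t$, we set $x_t=x_{t-1}+\varepsilon_t\alpha_t$, and $\exists$ wins if $x_n=0$. We delete the rounds with $\alpha_t=0$ and assume that $n\ge1$ rounds remain. Let

$$D=|x_0|+\sum_t\alpha_t\ge4,\qquad\rho=2^{-n-2},$$

and let $M$ be the least power of two with $M\ge2^{n+5}D^2$. Fix a rational $\beta\in[2/3,1)$ and put

$$w_0=\frac12+\frac{3-4x_0-3\rho}{16M}\in\Big(\frac13,1\Big),\qquad\vartheta=\frac{1-\beta}{w_0}\in(0,1).$$

We first work in an additive model. It has independent gains $S_t$ and a reference strategy $\pi^0$. The $n$ rounds come first, in their given order.

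| Period | Gain $S_t$ | Probabilities | $\pi^0_t$ |
|---|---|---|---|
| round of $\exists$ | $2\alpha_t\varepsilon_t$ | $\mathbb P(\varepsilon_t=\pm1)=\frac12\big(1\pm\frac{\alpha_t}{2M}\big)$ | $1/2$ |
| round of $\forall$ | $\alpha_t(1+\varepsilon_t)$ | $\mathbb P(\varepsilon_t=\pm1)=\frac12$ | $1$ |
| one for each $e$ in (3) | $0$ or $e$ | $\frac12,\ \frac12$ | $1$ |
| last period | $0$ or $4M$ | $\vartheta,\ 1-\vartheta$ | $1$ |

Sums and products indexed by $\exists$ or $\forall$ run over the rounds of that player. Let

$$Y(\pi)=C_0+\sum_t\pi_tS_t,\qquad C_0=x_0-\sum_\forall\alpha_t-3M.$$

Then $Y^0:=Y(\pi^0)=x_n+\xi+S_T$ is an integer, and it is positive if $S_T=4M$. Put $v_0=\mathbb E(-Y^0)^+/(1-\beta)$. By Lemma 4, only the first two moments of $x_n$ enter $v_0$. So $v_0$ is computable in polynomial time.

The next lemma shows that the reference strategy minimizes the risk exactly when $\forall$ wins.

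**Lemma 5.** *Let $\Delta=4^{-n}/(32M)$.*

(i) *If $\forall$ wins the game, then $\operatorname{CVaR}_\beta(Y(\pi))\ge v_0$ for all $\pi$.*

(ii) *If $\exists$ wins the game, then $\operatorname{CVaR}_\beta(Y(\pi))\le v_0-\Delta$ for some $\pi$.*

*Proof.* Let $\tilde{\mathbb E}$ be the expectation under which all signs $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ are fair. The density of the true distribution of the signs is $L=\prod_\exists\big(1+\varepsilon_t\alpha_t/(2M)\big)$. Put

$$m=x_0+\sum_\forall\varepsilon_t\alpha_t,\qquad w(\omega)=\frac12+\frac{2-4m+\omega}{16M}.$$

We use the elementary bound

$$\Big|\prod_i(1+u_i)-1-\sum_iu_i\Big|\le\Big(\sum_i|u_i|\Big)^2\qquad\text{if }\sum_i|u_i|\le1.\tag{4}$$

It gives $|L-1-(x_n-m)/(2M)|\le D^2/(4M^2)$ and $|L-1|\le D/M$. For $0\le\omega\le4$ we obtain

$$16M\,\Big|L\Big(\frac12+\frac{2-4x_n+\omega}{16M}\Big)-w(\omega)\Big|\le\frac{2D^2+D(4D+6)}M\le\frac{8D^2}M\le\rho.$$

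By Lemma 4, therefore,

$$\vartheta\,w\big(1_{\{x_n=0\}}-\rho\big)\le L\,\mathbb P(Y^0<0\mid\varepsilon)\le\vartheta\,w\big(1_{\{x_n=0\}}+\rho\big),\qquad L\,\mathbb P(Y^0\le0\mid\varepsilon)\ge\vartheta\,w(4-\rho).\tag{5}$$

(i) Let $p_n(x)=1_{\{x=0\}}$. Let $p_{t-1}(x)$ be the maximum of the two numbers $p_t(x\pm\alpha_t)$ in a round of $\exists$, and their average in a round of $\forall$. The number $p_0(x_0)$ is a multiple of $2^{-n}$. It is smaller than $1$, since $\forall$ wins. Hence $\omega_0:=1-4\rho\ge p_0(x_0)$.

We define an adapted process with $p_t(x_t)\le\omega_t\le1$. In a round of $\exists$ put $\omega_t=\omega_{t-1}$. In a round of $\forall$ choose the two values of $\omega_t$ in the intervals $[p_t(x_{t-1}\pm\alpha_t),1]$ so that their average is $\omega_{t-1}$.

By (5) there is a $Z$ with $1_{\{Y^0<0\}}\le Z\le1_{\{Y^0\le0\}}$ and

$$L\,\mathbb E[Z\mid\varepsilon]=\vartheta\,w(\omega_n+\rho).$$

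Then $\mathbb EZ=\vartheta\,\tilde{\mathbb E}\,w(\omega_n+\rho)=\vartheta w_0=1-\beta$.

If round $t$ belongs to $\exists$, then $\tilde{\mathbb E}[w(\omega_n+\rho)\mid\varepsilon_1,\dots,\varepsilon_t]$ does not depend on $\varepsilon_t$. Thus $\mathbb E[Z(\pi_t-\pi^0_t)S_t]=0$ for every strategy. In all other periods we have $Z(\pi_t-\pi^0_t)S_t\le0$. Hence $\mathbb E[ZY(\pi)]\le\mathbb E[ZY^0]$, and Lemma 1 applies with $a=0$.

(ii) Let $\sigma_t=\pm1$ be the sign prescribed by a winning strategy of $\exists$, as a function of the earlier signs. Put

$$F_t=\prod_{\exists,\ s\le t}(1+\sigma_s\varepsilon_s),\qquad\delta=2^{-n}.$$

In the rounds of $\exists$ let $\pi_t=\frac12+\delta\sigma_tF_{t-1}/(2\alpha_t)\in[0,1]$, and let $\pi_t=1$ otherwise. Then $Y(\pi)=Y^0+\delta F_n-\delta$ and $0\le\delta F_n\le1$.

With respect to fair signs, $F_n$ is the density of the play in which $\exists$ follows the winning strategy and $\forall$ tosses coins. In this play $x_n=0$, and $m$ has mean $x_0$. So (5) yields

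$$\mathbb E[F_n;\,Y^0<0]\ge\vartheta\,\tilde{\mathbb E}[F_n\,w(1-\rho)]=\vartheta\Big(w_0+\frac\rho{8M}\Big)\ge(1-\beta)\Big(1+\frac\rho{8M}\Big).$$

Since $Y^0$ is an integer, Lemma 2 applies with $a=0$ and $F=\delta F_n$. It gives $\operatorname{CVaR}_\beta(Y(\pi))\le v_0-\delta\rho/(8M)=v_0-\Delta$. □

It remains to pass from added gains to compounded returns. We call a market *binomial* if, in every period, $R^1_t=1$ and $R^2_t$ takes two values, one below $1$ and one above $1$.

**Theorem 6** (fixed horizon)**.** *For a fixed horizon,* (LB) *is PSPACE-complete. For every fixed rational $\beta\in[2/3,1)$, it is PSPACE-hard already for binomial markets and $c=(0,1)^T$.*

*Proof.* Membership is Lemma 3. Take the $T=n+\log_2M+5$ periods above and put

$$R^1_t=1,\qquad R^2_t=1+\eta S_t-\eta^2,\qquad\eta=\frac\Delta{104M^2T^2}.$$

This is a binomial market of polynomial size. Since $|S_t|\le4M$, inequality (4) shows that, for every strategy,

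$$\big|X_T-1-\eta(Y(\pi)-C_0)\big|\le(5MT\eta)^2+T\eta^2\le\eta\Delta/4.$$

Thus $\operatorname{CVaR}_\beta(X_T)$ differs from $-1+\eta\big(\operatorname{CVaR}_\beta(Y(\pi))+C_0\big)$ by at most $\eta\Delta/4$. Let $v=-1+\eta(v_0+C_0-\Delta/2)$. By Lemma 5, the minimal risk is larger than $v$ if $\forall$ wins, and smaller than $v$ if $\exists$ wins. □

**Remark.** By (1), minimizing the risk is a multi-stage stochastic linear program with a bounded number of variables and constraints per stage. Its data are stagewise independent, with two outcomes per stage, and its probabilities do not depend on the decisions. So the threshold problem for such programs is PSPACE-hard.

## 4 Geometric horizon

Now all periods are alike, and a computation has to be encoded in a single distribution of returns. We fix a universal Turing machine, whose halting problem is complete for the recursively enumerable sets. We pass from the machine to a vector recurrence, then to a scalar recurrence, and finally to a market.

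### 4.1 A recurrence whose sum detects halting

Piecewise linear recurrences can simulate machines that store words as digits, see Siegelmann and Sontag [15]. We need more. The coefficients must be small, and the sum of the whole trajectory must be a known rational number unless the machine halts. We achieve this by letting squares telescope. A related series for the square function is used by Yarotsky [17].

**Lemma 7.** *There is an integer $\nu$ with the following property. Given an input word and a rational $\epsilon>0$, one can compute a matrix $W\in\mathbb Q^{\nu\times\nu}$ with zero diagonal and $|W_{ij}|\le\epsilon$, a vector $x_0\in\mathbb Q^\nu_+$ and a rational $r_0\ge0$, such that the sequence $x_{t+1}=(Wx_t)^+$ satisfies*
$$\sum_{t\ge0}\mathbf 1^Tx_t\ge r_0,$$
*with equality if and only if the machine does not halt on the word.*

*Proof.* *Step 1: a queue automaton.* Write configurations as words over a finite alphabet $\Sigma$, with the state attached to the scanned cell. One step of the machine is given by a local rule $\phi:\Sigma^3\to\Sigma$ with $\phi(\square,\square,\square)=\square$, where $\square$ is the blank. Call a letter *final* if it carries the halting state.

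Consider an automaton with states in $\Sigma^2$ and a queue over $\Sigma\cup\{\#,*\}$. In state $(s_1,s_2)$ it removes the first letter $b$ of the queue and acts as follows.

- If $b\in\Sigma$, it appends $\phi(s_1,s_2,b)\,{*}\,{*}$ and enters $(s_2,b)$.
- If $b=*$, it appends ${*}\,{*}\,{*}$ and keeps its state.
- If $b=\#$, it appends $\phi(s_1,s_2,\square)\,\phi(s_2,\square,\square)\,\#$ and enters $(\square,\square)$.

It starts in $(\square,\square)$, with the initial configuration and $\#$ in the queue. Apart from $*$, the removed letters spell the successive configurations, separated by $\#$. So the machine halts if and only if a final letter is removed at some time.

*Step 2: arithmetic.* Identify the queue alphabet with $\{0,\dots,g\}$, and put $C=g+1$. Let $B\ge3g+1$ be a large square. Constants in $O(\cdot)$ depend only on the automaton. Encode a queue $w_0\dots w_l$ by

$$\chi=\sum_iw_iB^{-i},\qquad\sigma=B^{-l}.$$

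Its first letter $b$ satisfies $b\le\chi\le b+\frac13$. Let $j$ be the pair consisting of the state and $b$. If $k_0k_1k_2$ is appended, put $\mu_j=k_0+k_1/B+k_2/B^2$. The next queue is encoded by

$$\chi'=B(\chi-b)+\mu_j\sigma,\qquad\sigma'=\sigma/B^2.$$

Let $\zeta\in[0,C]^8$ consist of the four numbers $\chi,\sigma,\sigma\chi,\sigma^2$ and their differences from $C$. Since $\mathbf 1^T\zeta=4C$, constants are linear functions of $\zeta$. The update formulas give $\zeta'=T_j\zeta$, with a matrix $T_j$ whose entries are $O(B)$. They also give

$$\chi^2-B^{-2}\chi'^2=2b\chi-b^2-l_j^T\zeta,\qquad l_j^T\zeta:=\frac{2\mu_j(\sigma\chi-b\sigma)}B+\frac{\mu_j^2\sigma^2}{B^2}.\tag{6}$$

The entries of $l_j$ are $O(1/B)$.

*Step 3: two layers.* For $i=1,\dots,g$ consider the numbers $(\chi-i+\frac23)^+$ and $(\chi-i+\frac13)^+$. Their difference is $\frac131_{\{b\ge i\}}$. The sum of all $2g$ numbers is

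$$\sum_{i=1}^b(2\chi-2i+1)=2b\chi-b^2.$$

Let the vector $y$ consist of these numbers, the vector $\zeta$ and the unit vector of the current state. Let the vector $p$ have one block of length $8$ for each pair of a state and a letter. The block of the current pair $j$ equals $\zeta$, and the other blocks vanish. The block of $(\bar s,\bar b)$ can be written as

$$\Big(\zeta-C\big(2-1_{\{\text{state}=\bar s\}}-1_{\{b=\bar b\}}\big)\mathbf 1\Big)^+.$$

Both indicators are linear in $y$. Hence $p=(U_1y)^+$, with a matrix $U_1$ that does not depend on $B$. The next state vector and $\zeta'$ are nonnegative and linear in $p$. Hence $y'=(U_2p)^+$, with a matrix $U_2$ whose entries are $O(B)$.

There is a diagonal matrix $\Lambda$ with entries $B^{-1/2}+O(1/B)$ such that

$$\mathbf 1^T\Lambda p=4CB^{-1/2}-l_j^T\zeta+B^{-1}1_{\{b\text{ final}\}}.$$

For large $B$ its diagonal is positive. Indexing by the steps of the automaton, we put

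$$x_{2t}=B^{-2t}\begin{pmatrix}y_t\\0\end{pmatrix},\qquad x_{2t+1}=B^{-2t}\begin{pmatrix}0\\\Lambda p_t\end{pmatrix},\qquad W=\begin{pmatrix}0&B^{-2}U_2\Lambda^{-1}\\\Lambda U_1&0\end{pmatrix}.$$

Then $x_{t+1}=(Wx_t)^+$. The entries of $W$ are $O(B^{-1/2})$, so they are at most $\epsilon$ in absolute value for a computable $B$. We have $\mathbf 1^Ty=1+4C+2b\chi-b^2$. Therefore (6) telescopes to

$$\sum_t\mathbf 1^Tx_t=\frac{1+4C+4CB^{-1/2}}{1-B^{-2}}+\chi_0^2+\sum_tB^{-2t-1}1_{\{b_t\text{ final}\}}.$$

Let $r_0$ be the sum of the first two terms. □

Next we arrange the coordinates along one time axis. Replacing a network by a single unit with delays is a classical device for threshold automata, compare Tchuente [16]. Our recurrence must in addition start from a constant past and obey sign conditions.

**Lemma 8.** *There is an integer $K$ with the following property. Given an input word and a rational $\kappa\in(0,1/(3K)]$, one can compute rationals $a_1,\dots,a_K$ and $r$ such that the numbers $b_n=\sum_{k>n}a_k$ and the sequence*
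$$z_n=1\quad(n<0),\qquad z_n=\Big(\sum_{k=1}^Ka_kz_{n-k}\Big)^+\quad(n\ge0)$$
*satisfy the following.*

(i) *$\sum_k|a_k|\le K\kappa$, $\ b_0=0$, $\ b_1\le-\kappa$, and $b_n+b_{n+1}\le0$ for all $n\ge0$.*

(ii) *$0\le r\le\sum_{n\ge0}2^{-n}z_n\le2\kappa^9$. The sum equals $r$ if and only if the machine does not halt on the word.*

*Proof.* Let $\varphi_i=4^i$ for $i=1,\dots,\nu+3$, and put $N=4^{\nu+4}$ and $K=9N+1$. By uniqueness of digits in base $4$, a sum of at most three of the $\varphi_i$, taken modulo $N$, determines its summands.

*The network.* Apply Lemma 7 with $\epsilon=\kappa\,4^{-N}\nu^{-2}$. For $i,j\le\nu$ put

$$\hat W_{ij}=2^{N+\varphi_i-\varphi_j}W_{ij},\qquad\hat x_t(i)=\gamma_0\,2^{tN+\varphi_i}x_t(i),$$

where the rational $\gamma_0>0$ is so small that $\hat x_0(i)\le1$. The last three indices are called *clocks*. For clocks put $\hat x_t(i)=\kappa^t$, and for two different clocks put $\hat W_{ij}=\kappa/2$. All remaining entries are zero. Then

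$$\hat x_{t+1}=(\hat W\hat x_t)^+,\qquad0\le\hat x_t(i)\le\kappa^t,\qquad\sum_{i,j}|\hat W_{ij}|\le4\kappa.$$

*The coefficients.* Let $n_*=4N+2$. The times $n(t,i)=n_*+tN+\varphi_i$ with $t\ge0$ are called *used*. They are congruent to $2$ modulo $4$. An integer is called *free* if it is not congruent modulo $N$ to any $\varphi_i-\varphi_j$, the case $i=j$ included. Integers not divisible by $4$ are free. The difference of two used times is never free.

Put $b_{4N}=b_K=0$. For $4N<n<K$ put $b_n=\kappa^9\hat x_0(i)$ if $n=n(0,i)$, put $b_n=0$ at the other used times, and put $b_n=-\kappa^9$ at unused times. Define

- (a) $a_{N+\varphi_i-\varphi_j}=\hat W_{ij}$ for $i\ne j$,
- (b) $a_k=-\kappa$ for all free $k\in[3N,4N)$,
- (c) $a_1$ as minus the sum of the coefficients in (a) and (b),
- (d) $a_k=b_{k-1}-b_k$ for $4N<k\le K$.

All other $a_k$ vanish. The prescribed $b_n$ are indeed the tail sums, and $b_0=0$. Every nonzero coefficient in (b), (c) and (d) has a free index.

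We have $\sum|a_k|\le2(N+4)\kappa+2K\kappa^9\le K\kappa$. There are at least $3N/4$ coefficients in (b). So $b_n\le-\kappa$ for $1\le n<3N$, and $b_n\le0$ for $3N\le n\le4N$. A positive $b_n$ is at most $\kappa^9$, and both its neighbours equal $-\kappa^9$. This proves (i).

*The simulation.* We show by induction on $n\ge0$ that

$$z_{n(t,i)}=\kappa^9\hat x_t(i),\qquad z_n=0\quad\text{for unused }n.\tag{7}$$

Note that $z_n$ is the positive part of $I_n:=b_n+\sum_{k\le n}a_kz_{n-k}$.

Let $n=n(t,i)$. Only coefficients of type (a) can connect $n$ with an earlier used time. By uniqueness of summands, these are the coefficients $\hat W_{ij}$, which lead to $n(t-1,j)$. Thus $I_n=\kappa^9\hat x_0(i)$ for $t=0$, and $I_n=\kappa^9(\hat W\hat x_{t-1})_i$ for $t\ge1$, as required.

Let $n$ be unused. If $n\le4N$, then $I_n=b_n\le0$. If $4N<n<K$, then $I_n\le-\kappa^9+K\kappa\cdot\kappa^9\le0$.

Finally let $n\ge K$ be unused. We claim that $n-n_*-\varphi_e$ is free for some clock $e$. Suppose that $n-n_*\equiv\varphi_e+\varphi_i-\varphi_j$. Then $j\notin\{e,i\}$, because $n$ is unused. A second representation $\varphi_{e'}+\varphi_{i'}-\varphi_{j'}$ gives $\{e,i,j'\}=\{e',i',j\}$ as multisets. Hence $j=j'$ and $e'\in\{e,i\}$. So at most two clocks fail, and the claim follows.

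Put $t=\lfloor(n-n_*)/N\rfloor$. By the claim, some coefficient of type (b) connects $n$ with a clock time $n(t',e)$, where $0\le t'\le t-3$. The terms of type (b) therefore contribute at most $-\kappa^{t+7}$ to $I_n$. Types (a) and (c) have indices below $2N$ and contribute at most $K\kappa\cdot\kappa^{9+t-2}$. Type (d) has indices below $10N$ and contributes at most $2K\kappa^9\cdot\kappa^{9+t-10}$. Hence $I_n\le\kappa^{t+7}(3K\kappa-1)\le0$. This proves (7).

From (7) we get $0\le z_n\le\kappa^9$ for $n\ge0$, and

$$\sum_{n\ge0}2^{-n}z_n=\kappa^92^{-n_*}\Big(\gamma_0\sum_t\mathbf 1^Tx_t+\sum_{i>\nu}\frac{2^{-\varphi_i}}{1-\kappa2^{-N}}\Big).$$

Replacing $\sum_t\mathbf 1^Tx_t$ by $r_0$ defines $r$, and (ii) follows from Lemma 7. □

### 4.2 The market

A Laurent series $P(s)=\sum_kP_ks^k$ with absolutely summable coefficients acts on bounded sequences by $(Pu)_n=\sum_kP_ku_{n-k}$. Products correspond to compositions. The following standard fact on skip-free random walks makes our thresholds rational.

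**Lemma 9.** *Let $P(s)=\sum_{k\ge-1}P_ks^k$ be a Laurent polynomial with nonnegative rational coefficients, $P(1)<1$ and $P(\frac12)=1$. Then the coefficients of $G^P:=\sum_{t\ge0}P^t=(1-P)^{-1}$ satisfy $G^P_{-j}=\gamma_P2^{-j}$ for $j\ge0$, where $\gamma_P=-2/P'(\frac12)$ is rational.*

*Proof.* By Rouché's theorem, $s-sP(s)$ has exactly one zero in the closed unit disc, counted with multiplicity. This zero is $\frac12$. So $1/(1-P(s))=s/(s-sP(s))$ is the sum of $\frac{\gamma_P/2}{s-1/2}$ and a function holomorphic on a neighbourhood of the disc. On the unit circle the first summand equals $\sum_{j\ge1}\gamma_P2^{-j}s^{-j}$. The second summand has the value $\gamma_P$ at $s=0$. □

Let $K$ be as in Lemma 8. Put $\varrho=2^{-K-8}$, and apply that lemma with

$$\kappa=\frac{(\varrho/16)^K}{3K}.$$

Define $A(s)=\sum_ka_ks^k$ and

$$Q(s)=qs^{-1}+\tfrac12+\varrho\big(s+\dots+s^K+\tfrac12s^{K+1}\big),$$

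where $q$ is determined by $Q(\frac12)=1$. Then $\frac15<q<\frac14$, $Q(1)<\frac45$ and $Q(2)<1$. Finally let

$$D=-A(1-Q),\qquad P=Q-D,\qquad\text{so that}\quad1-P=(1-A)(1-Q).\tag{8}$$

Since $A(1)=b_0=0$, we have $D(1)=0$ and $P(1)=Q(1)$. Also $P(\frac12)=1$ and $P_{-1}=q$.

We check that $|D_k|\le P_k$ for all $k$. For $-1\le k\le K+1$ this follows from $Q_k\ge\varrho/2$ and $|D_k|\le K\kappa\le\varrho/4$. For $k\ge K+2$, Lemma 8 (i) gives

$$P_k=-D_k=-\frac\varrho2\,(b_{k-K-1}+b_{k-K-2})\ge0.$$

For $k=0$ we even have $|D_0|\le P_0-\frac14$.

A scenario $i$ will be described by an exponent $k_i$, a weight $w_i>0$ and a number $d_i\in[-1,1]$. We take the following triples $(k_i,w_i,d_i)$:

- $(k,\ P_k,\ D_k/P_k)$ for every $k\ne0$ with $P_k>0$,
- $\big(0,\ P_0-\frac14,\ D_0/(P_0-\frac14)\big)$,
- two special scenarios $i_+=(0,\frac18,1)$ and $i_-=(0,\frac18,-1)$.

There are at most $2K+5$ scenarios, and

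$$\sum_iw_is^{k_i}=P(s),\qquad\sum_iw_id_is^{k_i}=D(s).$$

Put $\lambda=P(2)$. Since $|A(2)|<1$, equation (8) shows that $\lambda\in(0,1)$. Scenario $i$ has probability $w_i2^{k_i}/\lambda$ and returns

$$R^1=2^{-k_i},\qquad R^2=2^{-k_i}(1+d_i/8).$$

Thus $w_i$ is the product of $\lambda$, the probability and the first return. We have $\lambda\,\mathbb E\max\{R^1,R^2\}\le\frac98Q(1)<1$, as required. Since $D(1)=0$, both assets have the same expected return. So every strategy has

$$\mathbb EX_T=\frac{1-\lambda}{1-Q(1)}.\tag{9}$$

Let $\pi^0\equiv0$ be the strategy that holds the first asset. We write its wealth as $X^0_t=2^{n_t}$.

### 4.3 Intervals of dual variables

Let $\underline s_n=1_{\{n<0\}}$ and $\overline s_n=1_{\{n\le0\}}$. Since $A(1)=0$, the sequence $z$ of Lemma 8 satisfies $z=\underline s+(Az)^+$ on all of $\mathbb Z$. Define a second sequence by $\bar z_n=1$ for $n\le0$ and

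$$\bar z=\overline s+\min\{A\bar z,\,2A\bar z\}.$$

We have $2\sum|a_k|\le(\varrho/16)^K$. By induction, therefore,

$$|z_n|,\ |\bar z_n|,\ |(Az)_n|,\ |(A\bar z)_n|\le(\varrho/16)^n\qquad(n\ge1).\tag{10}$$

For $n\le0$, both $(Az)_n$ and $(A\bar z)_n$ vanish. Consider the bounded sequences $\ell=G^Qz$ and $h=G^Q\bar z$. By (8) we have $D\ell=-Az$ and $Dh=-A\bar z$, and

$$\ell=\underline s+P\ell+(D\ell)^+,\qquad h=\overline s+Ph-(Dh)^+.\tag{11}$$

The first equation reads $\ell=\underline s+\max\{P\ell,Q\ell\}$. This is the Bellman equation of a controller who chooses between two lotteries, as in the solvency games of [1].

The next lemma shows that a dual variable in $[\ell_n,h_n]$ can always be continued for one more period.

**Lemma 10.** *We have $\ell\le h$. For every $n\in\mathbb Z$ and $u\in[\ell_n,h_n]$ there are numbers $Z\in[\underline s_n,\overline s_n]$ and $u^i\in[\ell_{n-k_i},h_{n-k_i}]$ with*
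$$u=Z+\sum_iw_iu^i,\qquad\sum_iw_id_iu^i\le0.\tag{12}$$

*Proof.* Write $G=G^Q$. Its coefficients are nonnegative. From $G=1+QG$ we get $G_0\ge1$ and $G_k\ge\varrho G_{k-1}$. The sequence $\bar z-z$ vanishes for $n<0$ and equals $1$ at $n=0$. So (10) gives

$$h_n-\ell_n\ge G_n-2\sum_{j\ge1}(\varrho/16)^jG_{n-j}\ge G_n\Big(1-2\sum_{j\ge1}16^{-j}\Big)\ge\frac{G_n}2.$$

For $n\ge1$ we have $G_n/2\ge\varrho^n/2\ge8(\varrho/16)^n$. Hence, for all $n$,

$$h_n-\ell_n\ge8\max\{|(D\ell)_n|,\,|(Dh)_n|\}.\tag{13}$$

By convexity it suffices to treat the two end points. For $u=\ell_n$ take $Z=\underline s_n$ and $u^i=\ell_{n-k_i}$, except that $u^{i_-}=\ell_n+8(D\ell)^+_n$. For $u=h_n$ take $Z=\overline s_n$ and $u^i=h_{n-k_i}$, except that $u^{i_+}=h_n-8(Dh)^+_n$. By (13) these numbers lie in the required intervals. The equation in (12) is (11). The second sum in (12) equals $\min\{(D\ell)_n,0\}$ and $\min\{(Dh)_n,0\}$, respectively. □

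We now choose the risk level. Lemma 9 gives

$$\ell_0=\frac1{1-Q(1)}-2\gamma_Q+\gamma_Q\sum_{n\ge0}2^{-n}z_n,\qquad1\le\gamma_Q=G^Q_0\le5.$$

Let $\ell^*$ be the rational number obtained by replacing the sum by $r$. Then $0\le\ell_0-\ell^*\le10\kappa^9$, and $\ell_0=\ell^*$ if and only if the machine does not halt.

By the definition of the market,

$$\mathbb E[X^0_T;\,X^0_T=2^j]=(1-\lambda)G^P_{-j}\qquad(j\in\mathbb Z).\tag{14}$$

So, by Lemma 9, $\mathbb E(X^0_T-1)^+$ is a difference of two rational geometric series. Together with (9), this shows that $e_0:=\mathbb E(1-X^0_T)^+$ is a rational number that we can compute. Define

$$1-\beta=e_0+(1-\lambda)\ell^*,\qquad v_0=-1+\frac{e_0}{1-\beta}=-\frac{(1-\lambda)\ell^*}{1-\beta}.\tag{15}$$

**Lemma 11.** *We have $\beta\in(0,1)$ and $\operatorname{CVaR}_\beta(X^0_T)=v_0$. The strategy $\pi^0$ minimizes $\operatorname{CVaR}_\beta(X_T)$ if and only if the machine does not halt.*

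*Proof.* By (11), $\ell=G^P(\underline s+(D\ell)^+)$ and $h\le G^P\overline s$. Since $(D\ell)_1=-b_1\ge\kappa$ and $G^P_{-1}\ge q>\frac15$, we obtain

$$(G^P\underline s)_0\le\ell_0-\kappa/5\le\ell^*\le\ell_0\le h_0\le(G^P\overline s)_0.$$

Multiply by $1-\lambda$ and add $e_0$. By (14), the result is

$$\mathbb P(X^0_T<1)\le1-\beta\le\mathbb P(X^0_T\le1).$$

Both probabilities lie in $(0,1)$. So $\beta\in(0,1)$, and the minimum in (1) is attained at $a=1$. This proves the first statement.

*Suppose that the machine does not halt.* Start with $u_0=\ell_0=\ell^*$ and apply Lemma 10 repeatedly. This gives bounded adapted processes $u_t\in[\ell_{n_t},h_{n_t}]$ and $Z_t\in[\underline s_{n_t},\overline s_{n_t}]$. Let $\mathcal F_t$ be generated by the first $t$ scenarios. For any strategy, (12) yields

$$\lambda\,\mathbb E[X_{t+1}u_{t+1}\mid\mathcal F_t]=X_t\sum_iw_i\Big(1+\frac{\pi_{t+1}d_i}8\Big)u^i\le X_t(u_t-Z_t),$$

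with equality for $\pi^0$. Multiply by $\lambda^t$, take expectations and sum over $t$. Since $\lambda^t\mathbb EX_t\to0$, we get

$$\mathbb E[Z_TX_T]\le(1-\lambda)\ell^*=\mathbb E[Z_TX^0_T].$$

Moreover, $\mathbb E[Z_T(1-X^0_T)]=e_0$. So (15) gives $\mathbb EZ_T=1-\beta$. By Lemma 1 with $a=1$, every strategy has risk at least $v_0$.

*Suppose that the machine halts.* Let $\theta_n=1_{\{(D\ell)_n>0\}}$. Then (11) reads

$$\ell_n=\underline s_n+\sum_iw_i(1+\theta_nd_i)\,\ell_{n-k_i}.\tag{16}$$

The weights in (16) are nonnegative and add up to $Q(1)$. Let $i_s$ be the scenario of period $s$. For an integer $\tau$ define

$$F_t=\prod_{s\le\min\{t,\tau\}}(1+\theta_{n_{s-1}}d_{i_s})\in[0,2^\tau].$$

Iterating (16) $\tau$ times gives

$$\ell_0\le\sum_{t<\tau}\lambda^t\,\mathbb E[F_tX^0_t;\,X^0_t<1]+Q(1)^\tau\sup_n|\ell_n|.$$

Since $\ell_0>\ell^*$, we can fix $\tau$ so large that

$$\mathbb E[F_TX^0_T;\,X^0_T<1]>(1-\lambda)\ell^*=-(1-\beta)v_0.\tag{17}$$

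Put $\delta=2^{-\tau-3}$ and

$$\pi_t=\frac{8\delta\,\theta_{n_{t-1}}F_{t-1}}{1+\delta F_{t-1}}\in[0,1]\quad(t\le\tau),\qquad\pi_t=0\quad(t>\tau).$$

By induction, this strategy has wealth $X_t=X^0_t(1+\delta F_t)/(1+\delta)$. On $\{X^0_T<1\}$ we have $X^0_T\le\frac12$, and hence $X^0_T(1+\delta F_T)\le1$. Lemma 2 with $a=1$ and $F=\delta F_TX^0_T$, together with (17), yields

$$(1+\delta)\operatorname{CVaR}_\beta(X_T)<v_0+\delta v_0.$$

So $\pi^0$ does not minimize the risk. □

This gives our second main result. A strategy $\pi^0$ is called *efficient* if there is no strategy $\pi$ with $f(\pi)\le f(\pi^0)$ and $f(\pi)\ne f(\pi^0)$. As usual, $\Pi^0_1$ is the class of complements of recursively enumerable sets.

**Theorem 12** (geometric horizon)**.** *Consider two assets with independent, identically distributed returns and an independent geometric horizon. The distribution of the returns, $\lambda$ and $\beta$ are part of the input.*

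(i) *Problem* (LB) *is $\Pi^0_1$-complete, and hence undecidable. This holds for every fixed weight vector $c$ with $c_2>0$.*

(ii) *It is undecidable whether holding the first asset is efficient.*

*Both statements remain true if the two assets have the same expected return and the number of scenarios is bounded by a suitable absolute constant.*

*Proof.* The market above and the numbers $\beta$ and $v_0$ are computable from the input word. By (9), all strategies have the same rational mean. Hence $v=c^Tf(\pi^0)$ is a computable rational number. Problem (LB) with this $v$ has a positive answer if and only if $\pi^0$ minimizes the risk. The same condition characterizes efficiency of $\pi^0$. By Lemma 11, it holds if and only if the machine does not halt.

It remains to enumerate the negative instances of (LB). Every strategy is a pointwise limit of strategies that take rational values and vanish after finitely many periods. By dominated convergence the terminal wealth converges in $L^1$, and both criteria are Lipschitz continuous on $L^1$. So if $c^Tf(\pi)<v$ for some strategy, this holds for one of these countably many strategies. For each of them, $f$ can be computed to any precision by truncating the horizon, because the error decreases geometrically at a known rate. Thus a strict inequality is eventually detected. □

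## 5 Consequences for duality in the lattice

In the complete lattice $(\mathcal I,\preccurlyeq)$ of self-infimal sets used in [8, Section 3], the optimal value of (P) is $V=\operatorname{Min}\mathcal M$. Problem (LB) asks whether $\mathcal H(v,c)\preccurlyeq V$. In one period, every true relation of this form is certified by a dual feasible point of polynomial size. For a fixed horizon, the dual supremum is still attained in finitely many vertices [8, Theorem 20], but these vertices have exponentially many coordinates. The next statement limits what any other dual problem can achieve.

**Corollary 13.**

(i) *Unless $\mathrm{NP}=\mathrm{PSPACE}$, the true relations $\mathcal H(v,c)\preccurlyeq V$ for binomial markets with a fixed horizon have no sound and complete system of certificates of polynomial length that can be checked in polynomial time.*

(ii) *For a geometric horizon, the true relations $\mathcal H(v,c)\preccurlyeq V$ have no sound and complete system of finite certificates that can be checked by an algorithm.*

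(iii) *For a geometric horizon, it is undecidable whether the infimum is attained in the single strategy $\pi^0\equiv0$, that is, whether $V=\{f(\pi^0)\}+\operatorname{bd}\mathbb R^2_+$.*

*Proof.* A system as in (i) would place a PSPACE-hard problem in NP, by Theorem 6. A system as in (ii) would make a $\Pi^0_1$-complete set recursively enumerable, by Theorem 12. For the markets of Section 4, equation (9) shows that $\mathcal M$ is a translate of $\mathbb R^2_+$. Its vertex is $f(\pi^0)$ if and only if $\pi^0$ minimizes the risk. So (iii) follows from Lemma 11. □

**Remark.** Statement (ii) does not come from a duality gap. In every positive instance of Section 4, the proof of Lemma 11 constructs a worst-case probability, with density $Z_T/(1-\beta)$. It is the existence of this dual solution that cannot be decided. We do not know whether Theorem 12 remains true if one asset is riskless, or if $\beta$ is fixed in advance.
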